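# A Closed-Form Robust Newsvendor Order for Second Moments on Any Number of Demand Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Sim, and Uichanco (2018) solved the single-item distributionally robust newsvendor problem in closed form when the mean, variance, and semivariance of demand are known. For finer partitions of demand they gave a second-order cone program. We obtain the robust order in closed form for every number of partitions. The data are the mean and a positive second moment on each of $t+1$ consecutive intervals, all taken about one of the breakpoints. We assume that more than one distribution fits the data. The worst-case profit then has at most $5(t+1)$ regimes, which can be listed with $O(t)$ arithmetic operations, comparisons, and square roots. An optimal order follows from one explicit equation of degree at most four. Degree four is necessary. Moreover, after one breakpoint is added to the semivariance model, the worst-case profit of a given order need not be expressible by radicals. We also describe the worst-case profit exactly, in parametric form, for partitioned moments of any order greater than one.

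**Keywords:** inventory • distributionally robust optimization • partitioned statistics • moment problems • closed-form solutions

## 1. Introduction

A newsvendor buys $q$ units at unit cost $c>0$ and sells them at unit price $p>c$ against a random demand $\tilde d$. Suppose the demand distribution is only known to lie in a set $\mathcal F$. The distributionally robust order then solves

$$\max_{q\ge0}\ \underline\Pi(q),\qquad \underline\Pi(q)=\inf_{f\in\mathcal F}\ p\,E_f\min(\tilde d,q)-cq. \tag{1}$$

Scarf (1958) solved (1) when $\mathcal F$ is specified by a mean and a variance. These two numbers do not say where the variability of demand is located. Natarajan, Sim, and Uichanco (2018) therefore divided the second moment among intervals of demand. For two intervals that meet at the mean, their Theorems 2.1 and 2.2 give formulas for $\underline\Pi$ and for its maximizer. They described a closed form for more intervals as difficult to obtain, and their Theorem 3.1 treats that case by conic programming.

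Their derivation first finds a formula for $\underline\Pi$ and then maximizes it. We show that with more intervals the first step is in general impossible in radicals, and that the optimal order nevertheless has a closed form.

Throughout, there is one item, the partitioned moments are positive and share a center that is a breakpoint, and the data satisfy an explicit regularity condition. This condition holds whenever $\mathcal F$ contains two distributions. Our contributions are as follows.

1. *Exact worst-case profit for any number of partitions.* For partitioned moments of any order $\rho>1$, we obtain the whole function $\underline\Pi$ from a one-parameter family of extremal distributions (Theorem 2.3). Orders below two allow demand with infinite variance.

2. *A linear number of regimes.* For second moments on $t+1$ intervals, $\underline\Pi$ has at most $5(t+1)$ regimes. One sweep finds all of them exactly (Proposition 3.1).

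3. *Closed-form order quantity.* For second moments, an optimal order is given by an explicit equation of degree at most four, whatever the value of $t$ (Theorem 3.2). This is our main result. It covers Scarf's model, the semivariance model, and the multiple-partition model of Natarajan et al. (2018).

4. *Limits of closed forms.* For second moments, the optimal order can have degree four and be inexpressible by square roots. The worst-case profit of a given order has degree at most five and can be inexpressible by radicals (Theorem 4.1).

### 1.1. Literature Review

Explicit solutions of (1), or of the underlying stop-loss bound, are known for several short lists of statistics. Gallego and Moon (1993) simplified and extended Scarf's analysis, and Ben-Tal and Hochman (1976) used the mean absolute deviation. Jansen et al. (1986) and Zuluaga et al. (2009) derived bounds from moments up to order four and three, respectively. Fu and Li (2024) gave closed-form objective functions for marginal moment models with moments up to order four.

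Das et al. (2021) studied the mean together with one moment of arbitrary order. They noted that trinomial equations of high degree make a general closed form unlikely. Guo et al. (2022) solved that model up to one scalar equation. It is the case $t=0$ of Theorem 2.3.

More recent work changes the objective. Li et al. (2026) treat distorted utilities under moment constraints. Gao et al. (2026) treat spectral risk measures under several kinds of information, including partial moments on the two sides of the mean. For long lists of constraints, the standard method is conic programming (Bertsimas and Popescu 2002). To our knowledge, the cone program of Natarajan et al. (2018) is the strongest earlier result for an arbitrary partition.

Our proofs use several existing ideas. Weighting a distribution by the square of the variable is the square-bias transformation (see Chen et al. 2011). Optimality is certified by weak duality for moment problems (Isii 1962). Monotonicity comes from counting sign changes, as in Karlin and Novikoff (1963). Bajaj (1988) used Galois groups to rule out closed forms in optimization.

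## 2. The Worst-Case Profit with Multiple Demand Partitions

Fix breakpoints $0=b_0<b_1<\dots<b_t<b_{t+1}\le\infty$, and let $B_i=[b_i,b_{i+1})$. Fix a center $a=b_n$ with $0\le n\le t$, an order $\rho>1$, and numbers $v_0,\dots,v_t>0$. Let $\mathcal F$ be the set of distributions on $[0,b_{t+1})$ with

$$E(\tilde d)=m,\qquad E\big(|\tilde d-a|^\rho\,1_{[\tilde d\in B_i]}\big)=v_i,\quad i=0,\dots,t. \tag{2}$$

Take $\rho=2$ and $b_{t+1}=\infty$. Then $a=0$ gives the multiple-partition model of Natarajan et al. (2018), and $t=1$, $a=b_1=m$ gives their semivariance model.

Write $\tilde z=\tilde d-a$, $\mu=m-a$, and $e_i=b_i-a$. Then

$$\underline\Pi(q)=pm-cq-pG(q-a),\qquad G(k)=\sup_{f\in\mathcal F}E_f(\tilde z-k)^+.$$

The function $G$ is convex, nonincreasing, and nonnegative. If $\hat G$ is the corresponding function for $-\tilde z$, then

$$G(k)=\mu-k+\hat G(-k). \tag{3}$$

It is therefore enough to treat $k\ge0$, provided that we allow $e_0=-\infty$ and intervals closed on the other side. All our statements and proofs about $G$ allow this.

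We weight the distribution by $|z|^\rho$ and change the variable to $w=z/|z|^\rho$. Put

$$\psi(w)=|w|^{\rho/(\rho-1)},\qquad g_k(w)=w-k\psi(w).$$

For second moments, $w=1/z$ and $\psi(w)=w^2$.

Let $W_i$ be the closure in $\mathbb R$ of the image of $(e_i,e_{i+1})$. Let $\pi_i(w)$ be the point of $W_i$ nearest to $w$. The intervals $W_n,\dots,W_t$ tile $[\omega_+,\infty)$ from right to left, where $\omega_+=e_{t+1}^{1-\rho}\ge0$. If $n\ge1$, the remaining intervals tile $(-\infty,\omega_-]$ for some $\omega_-\le0$.

A family of random variables $\tilde w_i\in W_i$ is *admissible* if

$$\sum_i v_iE(\tilde w_i)=\mu,\qquad \sum_i v_iE\psi(\tilde w_i)\le1. \tag{4}$$

We call the second sum the *mass* of the family. A point $w$ with weight $v$ represents the corresponding value of $z$ with probability $v\psi(w)$. Any unused probability is placed at $z=0$.

Let $S(w)=\sum_i v_i\pi_i(w)$. If $\mu>\inf S$, let $\bar w$ be the smallest solution of $S(w)=\mu$. The data are *regular* if

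$$\mu>\inf S\qquad\text{and}\qquad \delta:=1-\sum_i v_i\psi(\pi_i(\bar w))>0.$$

**Proposition 2.1.** *If the data are not regular, then $\mathcal F$ has at most one element. If they are regular, then $\mathcal F$ is nonempty and, for $k\ge0$, $G(k)$ is the supremum of $\sum_i v_iE\big(g_k(\tilde w_i)^+\big)$ over admissible families.*

*Proof.* See Section A.1. □

We assume regular data from now on. The function $S$ is constant on $[\omega_-,\omega_+]$, or on $(-\infty,\omega_+]$ when $n=0$. Hence either $\bar w>\omega_+$, or $n\ge1$ and $\bar w\le\omega_-$.

### 2.1. Extremal Distributions

Two kinds of families are needed. An *unsplit family* has one point in each interval.

- If $n=0$, we use only the family $\pi_i(\bar w)$, and we set $y_0=\bar w$.
- If $n\ge1$ and $y\ge\bar w$, take $\pi_i(y)$ for $i\ge n$ and $\pi_i(\chi)$ for $i<n$. Here $\chi=\chi(y)\le\omega_-$ is determined by the equation in (4). Let $y_0$ be the smallest $y\ge\bar w$ at which the mass equals one.

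Section A.3 shows that $y_0$ exists and is positive. Put $k_0=1/\psi'(y_0)$. Put $\bar k=1/\psi'(\bar w)$ if $\bar w>0$, and $\bar k=\infty$ otherwise.

A *split family* may have two points in one interval. Let $\tau_i=\sum_{n\le h<i}v_h$ for $n\le i\le t+1$. For $0<\tau\le\tau_{t+1}$, define

$$v_i^-(\tau)=\begin{cases}v_i,&i<n,\\ \min\{v_i,(\tau-\tau_i)^+\},&i\ge n,\end{cases}\qquad v_i^+(\tau)=v_i-v_i^-(\tau).$$

The family puts weight $v_i^-$ at $\pi_i(x)$ and weight $v_i^+$ at $\pi_i(y)$, where $x>y>0$. We require

$$\sum_i\big[v_i^-\pi_i(x)+v_i^+\pi_i(y)\big]=\mu,\qquad \sum_i\big[v_i^-\psi(\pi_i(x))+v_i^+\psi(\pi_i(y))\big]=1. \tag{5}$$

**Lemma 2.2.** *Suppose that the data are regular and $\bar w>0$.*

*(a) For each $y\in(0,\bar w)$, system (5) has exactly one solution $(x(y),\tau(y))$ with $x>y$. It satisfies $x>\bar w$ and $\tau<\tau_{t+1}$.*

*(b) If $\tau(y)\in[\tau_j,\tau_{j+1}]$, then $y\le\pi_j(y)<\pi_j(x)\le x$.*

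*(c) Both functions are continuous, and both are constant for $y\le\omega_+$. For $y\ge\omega_+$, $x$ is strictly increasing and $\tau$ is strictly decreasing. As $y\uparrow\bar w$, we have $x\to\infty$ and $\tau\to0$.*

*Proof.* See Section A.2. □

Each split family is a worst case at an explicit value of $k$. Given $y\in(0,\bar w)$, choose $j$ with $\tau(y)\in[\tau_j,\tau_{j+1})$. Put $\xi=\psi'(x(y))$ and $\eta=\psi'(y)$, and define

$$\phi_j(\zeta)=\max_{w\in W_j}\big(\zeta w-\psi(w)\big)^+,\qquad K(y)=\frac{\phi_j(\xi)-\phi_j(\eta)}{\eta\,\phi_j(\xi)-\xi\,\phi_j(\eta)}. \tag{6}$$

**Theorem 2.3.** *Consider model (2) with regular data and any $\rho>1$.*

*(i) If $0\le k\le k_0$, then $G(k)=\sum_{i\ge n}v_i\,g_k(\pi_i(y_0))^+$.*

*(ii) If $k_0\le k\le\bar k$, then $G(k)=\sum_{i\ge n}v_i\,g_k(\pi_i(y))^+$, where $\psi'(y)=1/k$.*

*(iii) If $\bar k<\infty$, then $K$ decreases strictly on $(0,\bar w)$ from $\infty$ to $\bar k$. It is left-continuous and has finitely many jumps. For each $k>\bar k$ there is one $y$ with $K(y+)\le k\le K(y)$, and*

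$$G(k)=\sum_{i\ge n}v_i^+(\tau(y))\,g_k(\pi_i(y))^+. \tag{7}$$

*Proof.* See Section A.3. □

The corresponding demand distributions have at most $t+2$ support points, and all but at most two of them are breakpoints. A point of an extremal family may correspond to an excluded endpoint of $B_i$. In that case the bound is approached by moving the point into the interval, as in Section A.1.

### 2.2. A Rule for Ordering Above the Center

Part (i) gives $G'(0+)=-\gamma_0$, where $\gamma_0=\sum_{i\ge n}v_i\psi(\pi_i(y_0))$. By convexity, every optimal order exceeds $a$ if $c/p<\gamma_0$, and none does if $c/p>\gamma_0$. This extends the threshold in Table 2 of Natarajan et al. (2018) to model (2).

## 3. The Optimal Order with Second-Order Partitioned Statistics

In this section and the next, $\rho=2$. Let $\mathbb K$ be the field generated by $p$, $c$, $m$, the $v_i$, and the finite breakpoints. An *operation* is an arithmetic operation, a comparison, or a square root of real numbers.

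### 3.1. Tractability

Call $y\in(0,\bar w)$ a *cut point* in either of the following cases:

- $y=1/e_h$ or $y=1/(2e_h)$ for some $n<h\le t+1$;
- $y\ge\omega_+$, and $x(y)=1/e_h$ or $\tau(y)=\tau_h$ for some $n<h\le t$.

The *knots* are the finite numbers in the following list:

- $0$, $k_0$, and $\bar k$;
- those $e_h$ and $e_h/2$ with $h>n$ that do not exceed $\bar k$;
- $K(y)$ and $K(y+)$ at the cut points.

A *regime* is an open interval between consecutive knots, or the half-line beyond the last knot.

**Proposition 3.1.** *For $\rho=2$ and regular data, there are at most $5(t+1-n)$ regimes. Each has one of three types.*

- *Linear: $G(k)=M-Pk$ for constants $M$ and $P$.*
- *Hyperbolic: $y=1/(2k)$ stays in one interval $W_l$, and $G(k)=M-Pk+v_l/(4k)$. The constants are $M=\sum v_h\pi_h(y)$ and $P=\sum v_h\pi_h(y)^2$, summed over $h\ne l$ with $e_{h+1}>k$.*
- *Split: $k=K(y)$, and there are fixed indices $i\le j\le l$ with $x\in W_i$, $\tau\in(\tau_j,\tau_{j+1})$, $y\in W_l$, and $\phi_j(2y)>0$. Here $-G'(k)=\sum_hv_h^+\pi_h(y)^2$.*

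*The knots, the one-sided slopes of $G$ at them, and the types, constants, and indices of all regimes can be computed in $O(t)$ operations. Each knot and the value of $G$ there lie in a common extension of $\mathbb K$ of degree at most two. So do the two constants of each linear regime.*

*Proof.* See Section A.4. □

The reflected problem contributes at most $5n$ regimes. Hence $\underline\Pi$ has at most $5(t+1)$ in total.

Maximizing $\underline\Pi$ means minimizing $G(k)+\gamma k$ with $\gamma=c/p$. In a split regime, $x_h=\pi_h(x)$ for $h\ne i$ and $y_h=\pi_h(y)$ for $h\ne l$ are fixed endpoints of the intervals $W_h$. Only two weights vary, namely $v_j^-=\tau-\tau_j$ and $v_j^+=\tau_{j+1}-\tau$. The following three functions of $\tau$ are therefore affine:

$$A_-(\tau)=v_i^-\Big(1-\gamma-\sum_{h\ne i}v_h^-x_h^2\Big),\qquad A_+(\tau)=v_l^+\Big(\gamma-\sum_{h\ne l}v_h^+y_h^2\Big),$$

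$$C(\tau)=\mu-\sum_{h\ne i}v_h^-x_h-\sum_{h\ne l}v_h^+y_h.$$

**Theorem 3.2.** *Consider model (2) with $\rho=2$, regular data, and any $t$. Let $\gamma=c/p$. A minimizer $k^*$ of $G(k)+\gamma k$ over $k\ge0$ is obtained as follows.*

*If $\gamma\ge\gamma_0$, take $k^*=0$. Otherwise, if a positive knot $k$ satisfies $-G'(k+)\le\gamma\le-G'(k-)$, take that knot. In the remaining case, $\gamma$ lies strictly between the end values of $-G'$ on exactly one regime, which is hyperbolic or split.*

*(a) In a hyperbolic regime,*

$$k^*=\frac12\sqrt{\frac{v_l}{\gamma-P}}.$$

*(b) In a split regime, let $\tau^*$ be the smallest real solution, with nonnegative radicands, of*

$$\sqrt{A_-(\tau)}+\sqrt{A_+(\tau)}=C(\tau). \tag{8}$$

*It is a root of $(C^2-A_--A_+)^2-4A_-A_+$, a nonzero polynomial of degree at most four. At $\tau^*$, put $x=\sqrt{A_-}/v_i^-$, $y=\sqrt{A_+}/v_l^+$, $X=\pi_j(x)$, and $Y=\pi_j(y)$. Then*

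$$k^*=\frac{X(2x-X)-Y(2y-Y)}{2yX(2x-X)-2xY(2y-Y)}. \tag{9}$$

*If $k^*>0$ or $n=0$, then $q^*=a+k^*$ solves (1). Otherwise $q^*=a-\hat k^*$ solves (1), where $\hat k^*$ comes from the same rule applied to $-\tilde z$ and $1-\gamma$. In every case, $q^*$ and $\underline\Pi(q^*)$ have degree at most four over $\mathbb K$, and so are expressible by radicals.*

*Proof.* See Section A.5. □

The regimes do not depend on $p$ or $c$. Once they are listed, each critical ratio requires a binary search and at most one quartic equation.

### 3.2. The Semivariance Model

Take $t=n=1$, $a=m$, and $b_2=\infty$. With variance $\sigma^2$ and normalized semivariance $s$, we have $v_0=(1-s)\sigma^2/2$ and $v_1=(1+s)\sigma^2/2$. Then $\bar w=v_0/(mv_1)$, and regularity reads $s>(\sigma^2-m^2)/(\sigma^2+m^2)$. Also,

$$k_0=\frac\sigma2\sqrt{\frac{1+s}{1-s}},\qquad \bar k=\frac{m(1+s)}{2(1-s)},\qquad \gamma_0=\frac{1-s}2.$$

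Parts (i)–(iii) of Theorem 2.3 are the last three cases of Theorem 2.1 of Natarajan et al. (2018). Reflection gives the first two. The only split regime has $i=j=l$, so $C$ is constant and (8) reduces to a quadratic. This explains why square roots suffice in their model.

## 4. Limits of Closed-Form Solutions

In a split regime, prescribing the slope of $G$ leads to the quartic of Theorem 3.2. Prescribing its argument can lead to a quintic. Neither degree can be lowered, as the following instances show. In both, demand is unbounded and $p=1$.

| Instance | $m$ | $a$ | $(b_0,\dots,b_t)$ | $(v_0,\dots,v_t)$ | $c$ | $q_0$ |
|---|---|---|---|---|---|---|
| I | $4/5$ | $0$ | $(0,1)$ | $(1/5,\,3/5)$ | $1/10$ | $3/2$ |
| II | $4/5$ | $4/5$ | $(0,\,4/5,\,9/5)$ | $(8/25,\,1/10,\,3/10)$ | $1/20$ | $23/10$ |

Instance I adds one breakpoint to Scarf's model. Instance II adds one to the semivariance model.

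**Theorem 4.1.** *Let $\rho=2$.*

*(a) For regular data and every $q\ge0$, $\underline\Pi(q)$ has degree at most five over $\mathbb K(q)$.*

*(b) In Instances I and II, the minimal polynomial of $\underline\Pi(q_0)$ over $\mathbb Q$ has degree five and Galois group $S_5$. Hence $\underline\Pi(q_0)$ is not expressible by radicals.*

*(c) In both instances, the optimal order is unique, has degree four over $\mathbb Q$, and is not expressible by nested square roots.*

*Proof.* See Section A.6. □

## 5. Conclusion

For regular second-order partitioned statistics centered at a breakpoint, the robust order has a closed form however fine the partition is. The number of regimes grows at most linearly, and the degree of the final equation never exceeds four. The worst-case profit has an exact parametric description, although in general it has no formula in radicals as a function of the order. Our analysis relies on a common center and a single item. We do not treat centers that vary between intervals, or joint partitioned statistics of several items.

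## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Given $f\in\mathcal F$, let $\tilde w_i$ be distributed as $z/|z|^\rho$ under the probability measure $|z|^\rho1_{[d\in B_i]}\,df/v_i$. Since $\psi(w)=|z|^{-\rho}$, this family is admissible and has mass $\Pr(\tilde z\ne0)$. It determines $f$. For $k\ge0$,

$$E_f(\tilde z-k)^+=\sum_iv_iE\big(g_k(\tilde w_i)^+\big).$$

Conversely, every admissible family with values in the interiors of the $W_i$ arises in this way. To see this, invert the transformation and place the unused probability at $z=0$.

Any admissible family has $\mu\ge\inf S$, and equality forces $\tilde w_i=\inf W_i$ for all $i$. Suppose $\mu>\inf S$. The point $\pi_i(\bar w)$ is the unique minimizer of $\psi(w)-\psi'(\bar w)w$ on $W_i$. Hence every admissible family has mass at least $1-\delta$, with equality only if $\tilde w_i=\pi_i(\bar w)$ for all $i$. So data that are not regular admit at most one family.

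Now let the data be regular. Since $\mu>\inf S$ and $W_n$ is unbounded above, there are interior points $w_i'\in W_i$ with $\sum v_iw_i'=\mu$. For small $\epsilon>0$, the points $w_i^\circ=(1-\epsilon)\pi_i(\bar w)+\epsilon w_i'$ are interior and admissible. Thus $\mathcal F\ne\emptyset$.

For any admissible family, the family $(1-\epsilon)\tilde w_i+\epsilon w_i^\circ$ has interior values and is admissible by convexity of $\psi$. With $w^\circ$ fixed, its objective converges to that of $(\tilde w_i)$ as $\epsilon\downarrow0$. This follows from dominated convergence, because $g_k(w)^+\le|w|$. □

### A.2. Proof of Lemma 2.2

Define step functions on $(0,\infty)$ by $V=v_i$ and $\lambda_\tau=v_i^-(\tau)$ on the interior of $W_i$, for $i\ge n$. Set both to zero on $(0,\omega_+)$. Then $0\le\lambda_\tau\le V$, and $\lambda_\tau$ is nondecreasing in $\tau$. Apart from finitely many points, the set where $\lambda_\tau>0$ is a half-line unbounded above.

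Subtracting the contributions of the points $\pi_i(y)$ turns (5) into

$$\int_y^x\lambda_\tau=R:=\int_y^{\bar w}V,\qquad \int_y^x\psi'\lambda_\tau=\int_y^{\bar w}\psi'V+\delta. \tag{10}$$

Here $R>0$, because $\bar w>\omega_+$.

*Existence.* For each $\tau\in(0,\tau_{t+1}]$, the first equation has a unique solution $x>y$, and it is continuous in $\tau$. At $\tau=\tau_{t+1}$ we have $\lambda_\tau=V$ and $x=\bar w$. The left side of the second equation is then too small by $\delta$.

Since $\lambda_\tau\le\tau$ and $\psi'$ is increasing, that left side is always at least $\tau\psi(R/\tau)$. This tends to infinity as $\tau\downarrow0$. So a solution exists, and every solution has $\tau<\tau_{t+1}$.

*Position of a solution.* The first equation and $\lambda_\tau\le V$ give $x\ge\bar w$. Equality holds exactly when $\lambda_\tau=V$ almost everywhere on $(y,x)$, which the second equation excludes. Also, $\lambda_\tau$ does not vanish almost everywhere on $(y,x)$.

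If $\tau\in[\tau_j,\tau_{j+1}]$, then $\lambda_\tau=V$ to the right of $W_j$, and $\lambda_\tau=0$ to its left. Hence $y<\sup W_j$ and $x>\inf W_j$. This proves (b) for every solution.

*Uniqueness and monotonicity.* Associate with a solution the function $N$ that equals $V$ on $(0,y)$, $\lambda_\tau$ on $(y,x)$, and zero beyond $x$. By (10), the integrals $\int N$ and $\int\psi'N$ are the same for all solutions and all $y$.

Take two solutions $(x_1,\tau^1,y_1)$ and $(x_2,\tau^2,y_2)$, and put $D=N_2-N_1$. Since $y_1,y_2<\bar w<x_1,x_2$, the function $D$ vanishes outside three consecutive intervals. Its weak signs on them are those of

$$y_2-y_1,\qquad \tau^2-\tau^1,\qquad x_2-x_1.$$

Suppose $D$ changes sign at most once. Then $(\psi'-\psi'(w_0))D$ has constant sign for some $w_0$. Its integral is zero, so $D=0$ almost everywhere. Thus either $D=0$ almost everywhere, or $y_2-y_1$, $\tau^1-\tau^2$, and $x_2-x_1$ are nonzero with a common sign.

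Suppose $D=0$ almost everywhere. Then $x_1=x_2$, since these are the right ends of the supports of $N_1$ and $N_2$. Assume $\tau^1\le\tau^2$, and choose $j$ with $\tau^1\in[\tau_j,\tau_{j+1})$. If $\tau^1<\tau^2$, then

$$N_1=v_j^-(\tau^1)<v_j^-(\tau^2)\le N_2$$

on $(\pi_j(y_1),\pi_j(x_1))$. This interval is nonempty by (b), so $\tau^1=\tau^2$.

Finally, $\lambda_{\tau^1}<V$ on $(\omega_+,\sup W_j)$, and $y_1,y_2<\sup W_j$. Therefore $y_1=y_2$, or both are at most $\omega_+$. This proves uniqueness and the strict monotonicity in (c). For $y\le\omega_+$, system (10) does not depend on $y$.

*Continuity and limits.* One-sided limits at points of $(0,\bar w)$ exist by monotonicity, and they solve (10). Uniqueness then gives continuity.

As $y\uparrow\bar w$, we have $R\to0$, while (10) gives $\delta\le\psi'(x)R$. So $x\to\infty$. The length of $W_n\cap(y,x)$ then tends to infinity, and the first equation forces $v_n^-(\tau)\to0$. Hence $\tau\to0$. □

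### A.3. Proof of Theorem 2.3

*Step 1: A certificate.* Let $\Lambda(w)=\beta w-\alpha\psi(w)$ with $\alpha\ge0$, and let $H=\max\{\Lambda,\Lambda+g_k\}$. Every admissible family satisfies

$$\sum_iv_iE\big(g_k(\tilde w_i)^+\big)\le\sum_iv_i\sup_{W_i}H-\beta\mu+\alpha.$$

An admissible family is therefore optimal if it meets two conditions:

- each $\tilde w_i$ is concentrated on maximizers of $H$ over $W_i$;
- its mass is one, or $\alpha=0$.

We repeatedly use the fact that $\psi'(x)w-\psi(w)$ is maximized over $W_i$ at $\pi_i(x)$.

*Step 2: Unsplit families.* If $n=0$, then $y_0=\bar w>\omega_+$. Suppose $n\ge1$, and write $S=S_-+S_+$ for the sums over $i<n$ and $i\ge n$.

The function $S_-$ increases strictly from $-\infty$ on $(-\infty,\omega_-]$. For $y\ge\bar w$ we have $\mu-S_+(y)\le S_-(\omega_-)$. So $\chi(y)$ is well defined and continuous.

The mass is $1-\delta$ at $\bar w$ and tends to infinity with $y$. Thus $y_0$ exists, and the unsplit family is admissible for $y\in[\bar w,y_0]$. The family depends on $y$ only through $S_+(y)$, so $S_+(y_0)>S_+(\bar w)$. This gives $y_0>\omega_+\ge0$ and $\chi(y_0)<\omega_-\le0$.

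*Step 3: Parts (i) and (ii).* For (i), put $\eta=\psi'(y_0)$, so that $k\eta\le1$. If $n\ge1$, take

$$\xi=\psi'(\chi(y_0))<0,\qquad \alpha=\frac{1-k\eta}{\eta-\xi},\qquad \beta=\alpha\xi.$$

If $n=0$, take $\alpha=0$ and $\beta=k\eta-1$. In both cases $\beta\le0$ and $\Lambda+g_k=(\alpha+k)(\eta w-\psi)$.

For $i<n$, we have $H=\Lambda$ on $W_i$, with maximum at $\pi_i(\chi(y_0))$. On $[0,y_0]$ we have $g_k\ge0$, so $H=\Lambda+g_k$ is nondecreasing. On $[y_0,\infty)$, both $\Lambda$ and $\Lambda+g_k$ are nonincreasing. Hence $\pi_i(y_0)$ maximizes $H$ on $W_i$ for $i\ge n$, and Step 1 applies.

For (ii), take $\Lambda=0$. The concave function $g_k$ peaks at $y\in[\bar w,y_0]$ and is nonpositive for $w\le0$. So the unsplit family at $y$ is optimal.

*Step 4: Split families.* Fix $y\in(0,\bar w)$ and any $j$ with $\tau(y)\in[\tau_j,\tau_{j+1}]$. Write $K_j(y)$ for the ratio (6) with this $j$. Put $X=\pi_j(x)$ and $Y=\pi_j(y)$.

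Since $0<X\le x$, we have $\phi_j(\xi)>0$. The function

$$\phi_j(\zeta)/\zeta=\max_{w\in W_j}\big(w-\psi(w)/\zeta\big)^+$$

is strictly increasing wherever it is positive. Hence

$$\Delta:=\eta\phi_j(\xi)-\xi\phi_j(\eta)>0. \tag{11}$$

Let $k=K_j(y)$, $\alpha=\phi_j(\eta)/\Delta$, and $\beta=\alpha\xi$. Then $\alpha+k=\phi_j(\xi)/\Delta$, and

$$\Lambda=\alpha(\xi w-\psi),\qquad \Lambda+g_k=(\alpha+k)(\eta w-\psi).$$

For $w>0$, we have $g_k(w)\ge0$ exactly when $w\le k^{1-\rho}$. Similarly, $\phi_j(\eta)>0$ exactly when $1/\eta<e_{j+1}$.

Suppose first that $\phi_j(\eta)>0$. The maxima of $\Lambda$ and $\Lambda+g_k$ on $W_j$ both equal $\phi_j(\xi)\phi_j(\eta)/\Delta$. They are attained at $X$ and $Y$, respectively. So both points maximize $H$ on $W_j$, and $g_k(X)\le0\le g_k(Y)$. In particular, $e_j\le k\le e_{j+1}$.

It follows that $g_k\le0$ on $W_i$ for $i<j$, where $H$ is maximized at $\pi_i(x)$. Likewise $g_k\ge0$ on $W_i$ for $i>j$, where $H$ is maximized at $\pi_i(y)$. Step 1 gives (7). In this case,

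$$g_k(\pi_i(y))\ge0\quad\text{whenever }v_i^+>0. \tag{12}$$

Suppose next that $\phi_j(\eta)=0$. Then $\Lambda=0$ and $k=1/\eta\ge e_{j+1}$. So $H=0$ on $W_i$ for $i\le j$, and $\pi_i(y)$ maximizes $H$ on $W_i$ for $i>j$. Step 1 again gives (7). In this case (7) coincides with the formula in (ii).

*Step 5: Monotonicity for fixed $j$.* Let $\ell>0$ be the slope of the chord of the convex function $\phi_j$ over $[\eta,\xi]$. Then

$$1/K_j=\xi-\phi_j(\xi)/\ell=\eta-\phi_j(\eta)/\ell. \tag{13}$$

On the subinterval $[\psi'(Y),\psi'(X)]$, the function $\phi_j$ equals the strictly convex conjugate of $\psi$. So $\phi_j$ is not affine on $[\eta,\xi]$.

Raising $\eta$ with $\xi$ fixed therefore raises $\ell$ strictly. By the first expression in (13), it raises $1/K_j$ strictly. Raising $\xi$ afterward does not lower $\ell$, and by the second expression it does not lower $1/K_j$. By Lemma 2.2(c), $K_j$ is continuous and strictly decreasing in $y$.

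*Step 6: Jumps and limits.* The index $j$ in (6) is a nonincreasing, left-continuous step function of $y$. At a jump, $\tau(y)=\tau_j$, $K(y)=K_j(y)$, and $K(y+)=K_{j-1}(y)$.

If $\phi_j(\eta)=0$, then $\phi_{j-1}(\eta)=0$, and both values equal $1/\eta$. Otherwise, Step 4 and (13) give

$$K_{j-1}(y)\le\max\{e_j,1/\eta\}\le K_j(y).$$

By (12), the right side of (7) is affine in $k$ for $k\le K_j(y)$. It is at most $G(k)$, and by Step 4 it equals $G$ at $K_{j-1}(y)$ and at $K_j(y)$. Convexity of $G$ gives equality in between.

As $y\downarrow0$, (13) gives $K\ge1/\eta\to\infty$. As $y\uparrow\bar w$, we eventually have $j=n$, and $\xi\to\infty$. Since $W_n$ is unbounded, $\phi_n(\xi)/\xi\to\infty$. Hence $\ell\to\infty$, and (13) gives $K\to\bar k$. □

### A.4. Proof of Proposition 3.1

*Count.* Let $T=t+1-n$. A finite $e_h$ with $h>n$ satisfies $e_h\le\bar k$ exactly when $1/(2e_h)\notin(0,\bar w)$. The same relation holds between $e_h/2$ and $1/e_h$. Leaving jumps of $K$ aside, these values account for at most $2T$ knots.

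By Lemma 2.2(c), the cuts in $x$ account for at most $T-1$ knots. The cuts in $\tau$, which include all jumps, account for at most $2(T-1)$. With $k_0$ and $\bar k$, there are at most $5T-1$ positive knots, and so at most $5T$ regimes.

*Types.* The formula in Theorem 2.3(i) is linear between knots. In (ii), interval $h$ contributes exactly when $e_{h+1}>k$. Its contribution is affine in $k$ unless $1/(2k)\in W_h$, in which case it is $v_h/(4k)$. Jumps of $K$ give linear regimes by Step 6 above.

Now consider a *segment*, that is, a component of $(0,\bar w)$ with the cut points removed. On a segment, $j$ is fixed, and $\phi_j(2y)$ is either always zero or always positive.

- If it is zero, the formula in (ii) applies.
- If it is positive and $y<\omega_+$, the family is constant. By (12), the regime is linear.
- Otherwise the regime is split, and Lemma 2.2(b) gives $i\le j\le l$.

In the split case, (7) and (12) show that $k'\mapsto\sum_hv_h^+g_{k'}(\pi_h(y))$ is a supporting line of $G$ at $K(y)$. Its slope is continuous in $y$, which gives the formula for $G'$.

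*Computation.* All required sums over fixed endpoints are differences of prefix sums of $v_h$, $v_h/e_h$, $v_h/e_{h+1}$, $v_h/e_h^2$, and $v_h/e_{h+1}^2$. Terms with a zero denominator are never needed.

One scan of the piecewise linear function $S$ finds $\bar w\in\mathbb K$. If $n\ge1$, a second scan finds $y_0$. In that scan $y$ rises and $\chi$ falls. While they remain in fixed intervals, $\chi$ is affine in $y$ and the mass is a strictly convex quadratic.

Next, let $y$ decrease from $\bar w$, starting with $i=j=n$. Consider a segment above $\omega_+$. On its closure in $(0,\bar w)$, Lemma 2.2(b) gives

$$Y<X,\qquad v_i^->0,\qquad v_l^+>0. \tag{14}$$

Indeed, $v_i^-=0$ would require $i=j>n$ and $\tau=\tau_j$. Part (b) for the index $j-1$ would then give $x>\sup W_j$, a contradiction. The argument for $v_l^+$ is symmetric.

The segment ends when $x$, $y$, or $\tau$ reaches its next listed value. Fix each of the three variables at that value in turn, and solve (5) with the current indices, subject to (14). Write $\theta=\tau-\tau_j$.

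- If $\tau$ is fixed, we intersect a line with an ellipse.
- If $y$ is fixed and $i<j$, the equations have the form $v_ix+\theta(X-Y)=c_1$ and $v_ix^2+\theta(X^2-Y^2)=c_2$. Eliminating $\theta$ leaves a quadratic with leading coefficient $v_i$.
- If $y$ is fixed and $i=j$, they have the form $\theta(x-Y)=c_1$ and $\theta(x^2-Y^2)=c_2$. At most one solution satisfies (14), and it is rational in the data.
- If $x$ is fixed, the two preceding cases apply with the roles of $x$ and $y$ exchanged.

Retain the solutions with $x\in W_i$, $\tau\in[\tau_j,\tau_{j+1}]$, and $y\in W_l$, where $y$ is positive and below its current value. They solve (5) itself, so they lie on the curve of Lemma 2.2. The one with the largest $y$ is the next cut point. If there is none, the segment extends to zero. Below $\omega_+$, the pair $(x,\tau)$ no longer changes.

Each step takes $O(1)$ operations and solves equations of degree at most two over $\mathbb K$. The remaining quantities are rational expressions in these solutions, or in $y_0$, by (6) and Theorem 2.3. □

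### A.5. Proof of Theorem 3.2

The function $-G'$ is nonincreasing and continuous on each regime. It starts at $\gamma_0$ and tends to zero. This gives the stated alternatives. In the last alternative, a minimizer solves $-G'(k)=\gamma$ inside the regime. For a hyperbolic regime, this equation gives (a).

In a split regime, the equation reads $\sum_hv_h^+\pi_h(y)^2=\gamma$. Together with the second equation of (5), it gives

$$A_+(\tau)=(v_l^+y)^2>0,\qquad A_-(\tau)=(v_i^-x)^2>0.$$

The first equation of (5) then becomes (8).

To identify the root, let $\Psi=\sqrt{A_-}+\sqrt{A_+}-C$. This function is concave on the interval where both radicands are nonnegative. We differentiate it at the solution.

If $i<j$, the terms involving the weights $v_h^-$ contribute $X-X^2/(2x)$. If $i=j$, they contribute $x/2$, which is the same expression because $X=x$. The terms involving the weights $v_h^+$ are treated in the same way. By (11),

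$$\Psi'(\tau)=\Big(X-\frac{X^2}{2x}\Big)-\Big(Y-\frac{Y^2}{2y}\Big)=\frac{\phi_j(2x)}{2x}-\frac{\phi_j(2y)}{2y}>0.$$

Concavity now shows that $\Psi<0$ to the left of this solution. It is therefore the smallest one. Formula (9) is (6) for $\rho=2$.

Squaring (8) twice gives the stated polynomial. Unless $i=j=l$, the slope of $C$ is $-X$, $Y$, or $Y-X$. Each of these is nonzero, so the polynomial has degree four. If $i=j=l$, then $C$ is constant and $A_-'>0>A_+'$. The polynomial is then quadratic, with leading coefficient $(A_-'-A_+')^2>0$.

At $\tau^*$ we have $C>0$ and

$$\sqrt{A_\mp}=\frac{C^2\pm(A_--A_+)}{2C}.$$

So $x$, $y$, $k^*$, and $G(k^*)$ all lie in $\mathbb K(\tau^*)$. At a knot or in a hyperbolic regime, an extension of degree at most two suffices.

Finally, a positive minimizer over $k\ge0$ is a global minimizer by convexity. If $n=0$, then $k\ge0$ is the whole feasible set. Otherwise, when $k^*=0$, there is a global minimizer with $k\le0$. By (3), finding it amounts to minimizing $\hat G(\hat k)+(1-\gamma)\hat k$ over $\hat k\ge0$. Since $\hat G=0$ on $[a,\infty)$, the minimizer satisfies $\hat k^*\le a$, and so $q^*\ge0$. □

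### A.6. Proof of Theorem 4.1

*Part (a).* By (3) and Proposition 3.1, only split regimes need attention. With $\kappa=1/(2k)$, the equation $K(y)=k$ is equivalent to

$$X(2x-X)(y-\kappa)=Y(2y-Y)(x-\kappa). \tag{15}$$

Since $K$ is strictly decreasing, (15) holds at only one point of the segment.

Let $w_h=\pi_h(x)$ for $h<j$, and $w_h=\pi_h(y)$ for $h>j$. Summing $(w-X)(w-Y)$ over the weighted points of the family and using (5) gives

$$\sum_{h\ne j}v_h(w_h-X)(w_h-Y)=1-(X+Y)\mu+XY\sum_hv_h. \tag{16}$$

Suppose $l=j$, so that $Y=y$. Then (16) is linear in $y$. Along the segment, the coefficient of $y$ equals $v_j^+(y-X)\ne0$. Hence $y$ is a ratio of polynomials in $x$, with numerator of degree at most two and denominator of degree at most one. Substituting into (15) and clearing denominators gives a polynomial in $x$ of degree at most five. It is nonzero, because (15) fails elsewhere on the segment. The case $i=j$ is symmetric.

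If $i<j<l$, then (16) is a nondegenerate ellipse. Equation (15) defines a curve of degree at most two that does not contain it. By Bézout's theorem they have at most four common complex points. So $(x,y)$ generates an extension of degree at most four.

In all cases, the first equation of (5) is linear in $\tau$ with coefficient $X-Y\ne0$. Thus $G(k)$ lies in the field generated by $x$ and $y$ over $\mathbb K(q)$.

*The curve in Instance I.* Here $W_0=[1,\infty)$, $W_1=[0,1]$, $\bar w=1$, and $\delta=1/5$, so the data are regular. For $u\in[3/4,4/5]$, put $U=u^2+u-1$ and

$$x=1+u,\qquad y=\frac Uu\in(0,1),\qquad v_0^+=0,\qquad v_1^+=\frac{u^2}{5(1-u^2)}\in\Big(0,\frac35\Big).$$

Since $1-y=(1-u^2)/u$, the weighted sum of $w-1$ over this family is zero, and that of $(w-1)^2$ is $1/5$. The total weight is $4/5$, so (5) holds.

We have $j=1$, $\phi_1(2x)=1+2u$, and $\phi_1(2y)=y^2>0$. By (6), (7), and (12),

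$$K=\frac{2u-(1-u^2)^2}{2u-2(1+u)(1-u^2)^2},\qquad G(K)=\frac{U(u-KU)}{5(1-u^2)},\qquad -G'(K)=\frac{U^2}{5(1-u^2)}. \tag{17}$$

In particular, $K=k$ is equivalent to

$$(2ku+2k-1)(u^2-1)^2-(2k-2)u=0. \tag{18}$$

*Part (b) for Instance I.* At $k=3/2$, the left side of (18) is

$$P_5(u)=(3u+2)(u^2-1)^2-u=3u^5+2u^4-6u^3-4u^2+2u+2.$$

We have $P_5(3/4)>0>P_5(4/5)$, so a root lies in our range. The polynomial is irreducible by Eisenstein's criterion at $2$. It has exactly three real roots, for the following reasons.

- Descartes' rule allows at most two positive roots. Since $P_5(0)>0>P_5(1)$, there are exactly two.
- It is clearly positive on $[-2/3,0]$. On $[-1,-2/3]$ it is at least $2/3-25/81>0$.
- The coefficients of $P_5(-1-r)=1+r-(1+3r)r^2(2+r)^2$ change sign once. So there is exactly one root below $-1$.

The Galois group therefore contains a $5$-cycle and a transposition, and it equals $S_5$.

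If $G(3/2)$ were rational, (17) would give a nonzero quartic equation for $u$ over $\mathbb Q$, which is impossible. Since five is prime, $G(3/2)$ generates $\mathbb Q(u)$. So does $\underline\Pi(q_0)$, and (b) follows.

*Part (c) for Instance I.* The last expression in (17) is strictly increasing in $u$. It equals $1/10$ exactly when

$$P_4(u)=2u^4+4u^3-u^2-4u+1=0.$$

Since $P_4(3/4)<0<P_4(4/5)$, this happens at an interior point of our range. By convexity of $G$, the optimal order is unique and equals $K$ at this root.

The substitution $1/u=r+1$ transforms $P_4$ into $r^4-7r^2-6r+2$, which has no rational root. Its resolvent cubic $\zeta^3+7\zeta^2-8\zeta-92$ has no root modulo $5$, so it is irreducible. A quartic with no rational root and an irreducible resolvent is irreducible, with Galois group $A_4$ or $S_4$ (Dummit and Foote 2004, Section 14.6).

Both groups act primitively on the roots, so $\mathbb Q(u)$ has no proper subfield other than $\mathbb Q$. Both have order divisible by three, so no generator of $\mathbb Q(u)$ is expressible by nested square roots.

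It remains to show that $k=q^*$ is irrational. If it were rational, $P_4$ would divide the polynomial in (18). The leading and constant coefficients force the cofactor to be $ku+2k-1$. The coefficient of $u^4$ then gives $k=1/6$. This contradicts $k\ge e_1=1$, which holds by Step 4 of Section A.3.

*Instance II.* Here $\mu=0$ and $W_0=(-\infty,-5/4]$. The intervals $W_1$ and $W_2$ are the two intervals of Instance I. We find $\bar w=1$ and $\delta=1/10$.

In (5), interval $0$ contributes $-2/5$ to the first sum and $1/2$ to the second. What remains is the system of Instance I with all weights and both right sides halved. So $K$ is unchanged along the curve, while $G$ and $G'$ are halved. Since $q_0-a=3/2$ and $c/p=1/20$, parts (b) and (c) carry over. □
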